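# GREEDY BASES IN SPACES OF CONTINUOUS FUNCTIONS WITH A GIVEN SPECTRUM

Claude

*Autonomous unpublished manuscript*

We consider the uniform closure of the span of a trigonometric subsystem and ask when it has a greedy basis, not necessarily made of exponentials. We prove that it has a greedy basis, or even an unconditional one, only if the frequencies form a Sidon set. For the Walsh system the answer is different. We construct a non-Sidon subsystem whose uniformly closed span has a symmetric basis.

## 1. Introduction

Let $\Psi=\{\psi_k\}$ be a normalized basis of a Banach space $X$. For $f=\sum_k c_k(f)\psi_k$, let $G_m(f)$ be the sum of $m$ terms with the largest $|c_k(f)|$, and let $\sigma_m(f)$ be the distance from $f$ to the set of $m$-term combinations of elements of $\Psi$. The basis is *greedy* if
$$\|f-G_m(f)\|\le C\sigma_m(f)$$
with $C$ independent of $f$ and $m$. It is *democratic* if $\|\sum_{k\in P}\psi_k\|\le C\|\sum_{k\in Q}\psi_k\|$ whenever $\#P=\#Q$. These notions and the following theorem are due to Konyagin and Temlyakov [KT].

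**Theorem A.** *The greedy bases are exactly the unconditional democratic bases. In particular, symmetric bases are greedy.*

Write $e_n(x):=e^{inx}$. For a nonempty set $\mathcal N\subset\mathbb Z$, let $C_{\mathcal N}$ be the closed span of $\{e_n\}_{n\in\mathcal N}$ in $C(\mathbb T)$. This is the space $L_\infty(\mathbb T,\mathcal N)$ of [KT].

**Definition 1.** The set $\mathcal N$ is a *Sidon set* if $\sum_n|\hat f(n)|\le C\|f\|_\infty$ for all $f\in C_{\mathcal N}$. The least such $C$ is its *Sidon constant*.

It is observed in [KT, Section 4.1] that the exponentials form a greedy basis of $C_{\mathcal N}$ exactly when $\mathcal N$ is a Sidon set. If they do not, can a different basis be greedy? In $L_p(\mathbb T)$, $1<p<\infty$, $p\ne2$, a change of basis does help: the exponentials are not greedy, but the Haar functions are. We prove in Section 2 that in the uniform norm it never helps.

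**Theorem 1.** *For a nonempty set $\mathcal N\subset\mathbb Z$ the following are equivalent.*

(a) *$C_{\mathcal N}$ has a greedy basis.*

(b) *$C_{\mathcal N}$ has an unconditional basis.*

(c) *$C_{\mathcal N}$ is isomorphic to a complemented subspace of a space with an unconditional basis.*

(d) *$\mathcal N$ is a Sidon set.*

*Moreover, the Sidon constant of $\mathcal N$ is bounded by a number depending only on the unconditional constant of the basis in* (b).

The last assertion has content for finite sets too. For infinite sets, Theorem 1 and the uniqueness of the unconditional basis of $\ell_1$ (see [LT, Section 2.b]) show that every normalized unconditional basis of a space $C_{\mathcal N}$ is equivalent to the unit vector basis of $\ell_1$.

We recall the closest earlier results. Varopoulos [V] proved that $\mathcal N$ is a Sidon set if $C_{\mathcal N}$ is isomorphic to $\ell_1$, and Bourgain and Milman [BM] weakened the assumption to finite cotype. Pisier [Pi] (see also Kwapień and Pełczyński [KP]) deduced (d) from local unconditional structure, hence from (c), under the additional assumption that $\mathcal N$ is a $\Lambda(2)$ set, that is, the $L_1$ and $L_2$ norms are equivalent on $C_{\mathcal N}$. For the disc algebra and the spaces of polynomials of a given degree see [Pe2] and [GR]. Theorem 1 needs no assumption on $\mathcal N$ or on cotype.

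The theorems of Varopoulos, Bourgain–Milman and Pisier hold on all compact abelian groups. Theorem 1 does not. For a set $\mathcal W$ of Walsh functions, let $C_{\mathcal W}$ be its closed span in the uniform norm. In Section 3 we prove the following.

**Theorem 2.** *There is a non-Sidon set $\mathcal W$ of Walsh functions such that $C_{\mathcal W}$ has a symmetric, and therefore greedy, basis. Every Banach space with an unconditional basis is isomorphic to a complemented subspace of this $C_{\mathcal W}$.*

Thus $C_{\mathcal W}$ is isomorphic to Pełczyński's universal space [Pe1].

The proof of Theorem 1 ends with an application of Rider's criterion [R] (see also [BL]). Throughout, $\varepsilon_n$ are independent symmetric random signs.

**Theorem B.** *Suppose that*
$$\sum_n|a_n|\le M\,\mathbb E\Big\|\sum_n\varepsilon_na_ne_n\Big\|_\infty$$
*for all finitely supported $(a_n)_{n\in\mathcal N}$. Then $\mathcal N$ is a Sidon set, with constant bounded in terms of $M$ only.*

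We also use the inequalities of Šidák [S] and Borell [B].

**Theorem C.** (i) *Centered jointly Gaussian real variables $X_1,\dots,X_m$ satisfy $\mathbb P(\max_j|X_j|\le t)\ge\prod_j\mathbb P(|X_j|\le t)$.*

(ii) *For a log-concave probability measure $\nu$ and a seminorm $q$ on $\mathbb R^m$, we have $\|q\|_{L_2(\nu)}\le C\|q\|_{L_1(\nu)}$ with an absolute constant $C$.*

## 2. Proof of Theorem 1

The implications (d)⇒(a)⇒(b)⇒(c) follow from the definitions and Theorem A. Assume (c). Projecting the unconditional basis and discarding zero vectors, we obtain nonzero $\psi_k\in C_{\mathcal N}$ and continuous linear functionals $c_k$ such that
$$f=\sum_kc_k(f)\psi_k,\qquad \sum_k|c_k(f)\psi_k(x)|\le K\|f\|_\infty \tag{2.1}$$
for all $f\in C_{\mathcal N}$ and $x\in\mathbb T$. In case (b) one can take for $K$ twice the unconditional constant. Only (2.1) will be used. The positive constants $c$, $C$, and those implied by $\ll$ and $\gg$, depend at most on $K$.

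We attach to each $\psi_k$ the set $S_k$ on which its Fourier coefficients are large. In 2.1 we show that these sets cover $\mathcal N$ efficiently. In 2.2 we deduce that $\mathcal N$ is sparse in all long arithmetic progressions. In 2.3 we show that this bounds $\#S_k$, and Theorem B then applies.

A *progression* is a finite arithmetic progression of integers with nonzero difference. We write $\operatorname{Av}_AF$ for the mean value of $F$ on a finite set $A$. The *density* of a set $E$ in $P$ is $\operatorname{Av}_P1_E$. The measure of $\mathbb T$ is normalized to be one.

### 2.1. Large Fourier coefficients

For $n\in\mathcal N$ put
$$h_k:=\psi_k/\|\psi_k\|_1,\qquad b_k(n):=\|\psi_k\|_1\,c_k(e_n),\qquad p_k(n):=b_k(n)\hat h_k(n).$$
Let $f\in C_{\mathcal N}$ be a polynomial. Integrating the inequality in (2.1) gives
$$\sum_k\Big|\sum_n\hat f(n)b_k(n)\Big|\le K\|f\|_\infty. \tag{2.2}$$
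Applying that inequality to $f(\cdot-x)$ at the point $x$, and then integrating, gives
$$\sum_k\Big|\sum_n\hat f(n)p_k(n)\Big|\le K\|f\|_\infty. \tag{2.3}$$
From (2.2) and the expansion of $e_n$ we get
$$\sum_k|b_k(n)|\le K,\qquad \sum_kp_k(n)=1,\qquad n\in\mathcal N. \tag{2.4}$$

Define
$$\tau:=(4K)^{-1},\qquad S_k:=\{n:|\hat h_k(n)|\ge\tau\}\subset\mathcal N,\qquad F_k:=|\hat h_k|^2.$$
If $F(n)=\int e^{inx}\,d\sigma(x)$ for a measure $\sigma$, let $\|F\|_B$ be the total variation of $\sigma$. This norm is submultiplicative, and
$$\tau^21_{S_k}\le F_k\le1_{\mathcal N},\qquad \|F_k\|_B\le1. \tag{2.5}$$
We shall use the standard estimate
$$\mathbb E\max_{j\le M}|Z_j|\ll(\log2M)^{1/2}\max_{j\le M}(\mathbb E|Z_j|^2)^{1/2} \tag{2.6}$$
for linear combinations $Z_j$ of the $\varepsilon_n$.

**Lemma 2.1.** *Let $u$ be a probability distribution on a finite set $A\subset\mathcal N$, and let $\sum_k\|ub_k\|_{\ell_2(A)}\le\beta$. Put $\Gamma:=\{k:\#(S_k\cap A)\ge(4\beta)^{-2}\}$. Then*
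$$\sum_{k\in\Gamma}\Big|\sum_nu(n)p_k(n)\Big|\ge\frac12 .$$

*Proof.* For $k\notin\Gamma$, separating the points of $S_k$ and using the Cauchy–Schwarz inequality, we have
$$\sum_nu(n)|p_k(n)|\le\tau\sum_nu(n)|b_k(n)|+(4\beta)^{-1}\|ub_k\|_{\ell_2(A)}.$$
The sum of the right-hand sides is at most $1/4+1/4$. On the other hand, $\sum_k\sum_nu(n)p_k(n)=1$ by (2.4). □

The next lemma is a form of the randomization used in [Pi].

**Lemma 2.2.** *For every probability distribution $u$ on a finite set $A\subset\mathcal N$ there is $k$ with*
$$\#(S_k\cap A)\gg\Big(\mathbb E\Big\|\sum_n\varepsilon_nu(n)e_n\Big\|_\infty\Big)^{-2}.$$

*Proof.* By (2.2) and Khinchin's inequality, Lemma 2.1 applies with $\beta=C\,\mathbb E\|\sum_n\varepsilon_nu(n)e_n\|_\infty$. Its conclusion shows that $\Gamma\neq\emptyset$. □

For a dense subset of a progression of length $N$, random signs lose a factor $\log N$. We avoid this loss by conditioning a Gaussian polynomial to be small.

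**Lemma 2.3.** *Let $P$ be a progression, $A\subset\mathcal N\cap P$, and $\#A\ge\alpha\#P$, where $0<\alpha\le1$. There is $A'\subset A$ with $\#A'\ge\#A/2$ such that*
$$\sum_{k\in\Gamma}|\operatorname{Av}_{A'}p_k|\ge\frac12,\qquad\text{where }\ \Gamma:=\Big\{k:\#(S_k\cap A)\ge\frac{c\,\#A}{\log(2/\alpha)}\Big\}.$$

*Proof.* Put $a:=\#A$ and $N:=\#P$. Let $\gamma$ be the standard complex Gaussian measure on $\mathbb C^A$, and let
$$D:=\Big\{z:\Big\|\sum_{n\in A}z_ne_n\Big\|_\infty\le4t\Big\},\qquad t^2:=C_0\,a\log(2/\alpha).$$
Multiplication by an exponential and a change of variable turn these polynomials into polynomials of degree less than $N$. By Bernstein's inequality, the norm of such a polynomial is at most twice its maximum modulus on $7N$ equidistant points. The real and imaginary parts of these values have variance $a/2$. Hence Theorem C(i) gives
$$\gamma(D)\ge(1-2e^{-t^2/a})^{14N}\ge2^{-\alpha N}\ge2^{-a}$$
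for a sufficiently large absolute constant $C_0$.

Let $\nu$ be $\gamma$ conditioned on $D$, and put
$$A':=\Big\{n\in A:\int|z_n|^2\,d\nu\ge1/100\Big\}.$$
Suppose that $b:=\#(A\setminus A')>a/2$. The event $\sum_{n\in A\setminus A'}|z_n|^2\le b/50$ has $\nu$-measure at least $1/2$, and so $\gamma$-measure at least $2^{-a-1}$. But $\int e^{-49|z_n|^2}d\gamma=1/50$, so its $\gamma$-measure is at most $(e/50)^b<4^{-a}$. This contradiction shows that $\#A'\ge a/2$.

The measure $\nu$ is log-concave. It is invariant under the maps $(z_n)\mapsto(e^{inx}z_n)$, so the coordinates are orthogonal in $L_2(\nu)$. By Theorem C(ii),
$$\int\Big|\sum_{n\in A}z_nb_k(n)\Big|\,d\nu\gg\|b_k\|_{\ell_2(A')}.$$
Now (2.2) gives $\sum_k\|b_k\|_{\ell_2(A')}\ll t$. Apply Lemma 2.1 to the uniform distribution on $A'$, with $\beta=Ct/a$. □

We show next that one index $k$ has to serve many scales at once.

**Lemma 2.4.** *Let $P_1\supset\dots\supset P_J$ be progressions with the same difference. Let $A_j\subset\mathcal N\cap P_j$ and $\#A_j\ge\alpha\#P_j$, where $0<\alpha\le1$. Suppose that sets of indices $\Gamma_j$ satisfy*
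$$\sum_{k\in\Gamma_j}|\operatorname{Av}_{A_j}p_k|\ge\frac12,\qquad j=1,\dots,J.$$
*Then some $k$ belongs to at least $cJ/\log(2J/\alpha)$ of the sets $\Gamma_j$.*

*Proof.* Put $g_j:=(\#A_j)^{-1}\sum_{n\in A_j}e_n$. We first prove that
$$\mathbb E\Big\|\sum_j\varepsilon_jg_j\Big\|_\infty\ll(J\log(2J/\alpha))^{1/2}. \tag{2.7}$$
For this estimate we may assume that the $P_j$ are intervals containing $0$. With $N_j:=\#P_j$ we then have
$$|g_j|\le1,\qquad|g_j'|\le N_j,\qquad\|g_j\|_2^2\le(\alpha N_j)^{-1}.$$
Let $T_j$ be a maximal $(JN_j)^{-1}$-separated subset of $\{x:|g_j(x)|\ge1/J\}$. The arcs of length $(JN_j)^{-1}$ centered at its points do not overlap, and $|g_j|\ge1/(2J)$ on them. Therefore $\#T_j\le8\pi J^3/\alpha$.

Fix $x$. If $|g_j(x)|<1/J$ for all $j$, then $|\sum_j\varepsilon_jg_j(x)|\le1$. Otherwise take the least $j$ with $|g_j(x)|\ge1/J$, and a point $y\in T_j$ within $(JN_j)^{-1}$ of $x$. Then $|g_l(x)-g_l(y)|\le1/J$ for all $l\ge j$. Consequently,
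$$\Big\|\sum_l\varepsilon_lg_l\Big\|_\infty\le1+\max_j\max_{y\in T_j}\Big|\sum_{l\ge j}\varepsilon_lg_l(y)\Big|,$$
and (2.7) follows from (2.6).

Suppose that each $k$ lies in at most $M$ of the sets $\Gamma_j$. By Khinchin's inequality, (2.3) and (2.7),
$$\frac J2\le M^{1/2}\sum_k\Big(\sum_j|\operatorname{Av}_{A_j}p_k|^2\Big)^{1/2}\ll(MJ\log(2J/\alpha))^{1/2}.$$
This proves the lemma. □

### 2.2. The spectrum is sparse in progressions

**Proposition 2.5.** *The density of $\mathcal N$ in any progression of length $N\ge2$ is at most $C/\log N$.*

We shall prove that the density tends to zero along each infinite progression, and that it changes very little when the length is doubled. This takes four lemmas.

**Lemma 2.6.** *For fixed $n_0$ and $d\ne0$, the density of $\mathcal N$ in $\{n_0+jd:0\le j<N\}$ tends to zero as $N\to\infty$.*

*Proof.* Otherwise the density is at least some $\alpha>0$ in a strictly increasing sequence of such progressions $P_j$. Put $v_j(k):=\operatorname{Av}_{\mathcal N\cap P_j}p_k$. By (2.4), $v_j\in\ell_1$ and $\sum_kv_j(k)=1$. Also $v_j(k)\to0$ for each $k$, because $|p_k(n)|\le K|\hat h_k(n)|\to0$ as $|n|\to\infty$.

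After passing to a subsequence, we can therefore find disjoint finite sets $\Gamma_j$ with $\sum_{k\in\Gamma_j}|v_j(k)|\ge1/2$. For large $J$ this contradicts Lemma 2.4, applied to $P_J\supset\dots\supset P_1$. □

**Lemma 2.7.** *Let $P_1\supset P_1'\supset\dots\supset P_J\supset P_J'$ be progressions with the same difference. Suppose that $\mathcal N$ has density at least $2/3$ in every $P_j$ and at most $1/3$ in every $P_j'$. Then $J<J_0$, where the integer $J_0$ depends only on $K$.*

*Proof.* Lemmas 2.3 and 2.4 give $\kappa=\kappa(K)>0$ with the following property.

(∗) Suppose that sets $A_j\subset\mathcal N\cap P_j$ with $\#A_j\ge\#P_j/12$ are given for $M\ge1$ values of $j$. Then there is $k$ such that $\#(S_k\cap A_j)\ge\kappa\#P_j$ for at least $\kappa M/\log2M$ of these values.

Start with $U=\emptyset$ and $\mathcal J=\{1,\dots,J\}$. If $U$ has density at least $7/12$ in $P_j$ for at least half of the $j\in\mathcal J$, keep only those $j$ and stop. Otherwise apply (∗) to the remaining $j\in\mathcal J$, with $A_j=(\mathcal N\cap P_j)\setminus U$. Add $S_k$ to $U$, replace $\mathcal J$ by the set of values provided by (∗), and repeat.

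Each step increases the density of $U$ in every retained $P_j$ by at least $\kappa$. So the process stops after $r\le1/\kappa$ steps, with $U=S_{k_1}\cup\dots\cup S_{k_r}$. Since $r$ is bounded, the final set satisfies $\#\mathcal J\ge\omega(J)$ for a function $\omega$ which depends only on $K$ and tends to infinity. It remains to bound $\#\mathcal J$.

Choose an integer $s=s(K)$ with $(1-\tau^2)^s\le1/7$, and put
$$F:=1-\prod_{l=1}^r(1-F_{k_l})^s.$$
By (2.5), $\|F\|_B\ll1$ and $\frac671_U\le F\le1_{\mathcal N}$. Hence
$$\operatorname{Av}_{P_j}F-\operatorname{Av}_{P_j'}F\ge\frac12-\frac13=\frac16,\qquad j\in\mathcal J. \tag{2.8}$$

Let $N_j$ and $N_j'$ be the lengths of $P_j$ and $P_j'$. Counting the points outside $\mathcal N$ gives $N_{j+1}\le N_j'\le N_j/2$. Let $d$ be the common difference, fix $x$, and put $\theta:=|e^{idx}-1|$. The averages of $n\mapsto e^{inx}$ over $P_j$ and $P_j'$ differ by at most
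$$\min\big(N_j\theta,\ 2,\ 4/(N_j'\theta)\big).$$
The terms with $N_j\theta\le1$ sum to at most $2$, and those with $N_j'\theta>1$ to at most $8$. There is at most one other term. Integrating in $x$, we obtain
$$\sum_j|\operatorname{Av}_{P_j}F-\operatorname{Av}_{P_j'}F|\le12\|F\|_B.$$
Together with (2.8), this gives $\#\mathcal J\ll1$. □

For a progression $P$, let $\partial(P)$ be the number of pairs of consecutive terms of which exactly one lies in $\mathcal N$. Put
$$\mu(P):=\min\big(\#(P\cap\mathcal N),\ \#(P\setminus\mathcal N)\big).$$

**Lemma 2.8.** *For every progression $P$ we have $\mu(P)\ll\partial(P)$.*

*Proof.* Call a nonempty set of consecutive terms of $P$ a *segment*. Let $E$ be either $\mathcal N$ or its complement, and let $I$ be a segment with $\mu(I)>M\partial(I)$, where $M\ge6$. We claim that some segment $I'\subset I$ satisfies
$$\operatorname{Av}_{I'}1_E\ge2/3,\qquad\mu(I')>(M/24)\,\partial(I'). \tag{2.9}$$

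If $\operatorname{Av}_I1_E\ge2/3$, take $I'=I$. Otherwise consider the segments of $I$ which are maximal with respect to the first condition in (2.9). They cover $E\cap I$. Each of them has a neighbouring term in $I$, and by maximality no such term belongs to $E$. Maximality also gives $\#(I'\setminus E)>(\#I'-2)/3$. Thus $\mu(I')\ge\#I'/6$ if $\#I'\ge4$.

The set $E\cap I$ consists of at most $\partial(I)$ runs of consecutive terms. A point of $E$ in a maximal segment of length at most $3$ lies in a run of length at most $3$. There are at most $3\partial(I)<\mu(I)/2$ such points. Hence the maximal segments of length at least $4$ cover more than $\mu(I)/2$ points. Choose a subfamily of them with the same union which covers no point more than twice. Summing over this subfamily, we get
$$\sum\mu(I')>\frac{\mu(I)}{12}>\frac M{12}\,\partial(I)\ge\frac M{24}\sum\partial(I').$$
This proves the claim.

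If $\mu(P)>24^{2J_0}\partial(P)$, we can apply the claim $2J_0$ times, taking for $E$ alternately $\mathcal N$ and its complement. The resulting segments contradict Lemma 2.7. □

The next proof uses the sampling of Fourier series from Croot, Łaba and Sisask [CLS].

**Lemma 2.9.** *Let $P$ be a progression of length $N$ and difference $d$, and let $0<\delta\le1/4$. There is a positive integer $q\le\exp(C\log^6(2/\delta))$ such that at most $4\delta N$ pairs $n,\,n+qd\in P$ have exactly one member in $\mathcal N$.*

*Proof.* Put $L:=\log(2/\delta)$. We cover $\mathcal N\cap P$ by sets $S_k$ one at a time. While at least $\delta N$ points remain, Lemma 2.3 provides a set $S_k$ containing a proportion $c/L$ of them. Thus $r:=\lceil CL^2\rceil$ sets $S_{k_1},\dots,S_{k_r}$, with repetitions allowed, leave at most $\delta N$ points uncovered. Put
$$F:=\frac1r\sum_{l=1}^rF_{k_l},\qquad\eta:=\frac{\tau^2}{4r}.$$
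Then $F=0$ outside $\mathcal N$, and $F\ge4\eta$ at the covered points.

Since $\|F\|_B\le1$, we have $F(n)=\mathbb E(\xi e^{inX})$ for a random pair $(\xi,X)$ with $|\xi|\le1$. Take $m:=\lceil C\eta^{-2}L\rceil\ll L^5$ independent copies and put
$$H(n):=\frac1m\sum_{j=1}^m\xi_je^{inX_j}.$$
Hoeffding's inequality gives $\mathbb P(|F(n)-H(n)|>\eta)\le\delta$ for every $n$. Fix an outcome for which $|F-H|\le\eta$ at all but at most $\delta N$ points of $P$.

By Dirichlet's theorem there is $1\le q\le(C/\eta)^m\le\exp(CL^6)$ with $|e^{iqdX_j}-1|\le\eta$ for all $j$. If $n,\,n+qd\in P$ avoid both exceptional sets, then $|F(n)-F(n+qd)|\le3\eta$, so either both lie in $\mathcal N$ or neither does. There are at most $2\delta N$ exceptional points, and each occurs in at most two pairs. □

*Proof of Proposition 2.5.* We may assume that $N$ is large in terms of $K$. Let $\rho(N)$ be the density of $\mathcal N$ in $P(N):=\{n_0+jd:0\le j<N\}$. Apply Lemma 2.9 to $P(2N)$ with $\delta=(\log N)^{-2}$. Then $q\le\exp(C(\log\log N)^6)\le N^{1/2}$.

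Split $P(2N)$ into $q$ progressions of difference $qd$. The sum of $\partial$ over them is at most $8\delta N$. By Lemma 2.8, the set $\mathcal N\cap P(2N)$ differs in at most $C\delta N$ points from a union of some of these progressions. For each of them, the numbers of terms in the two halves of $P(2N)$ differ by at most one. Therefore
$$|\rho(N)-\rho(2N)|\ll\delta+q/N\ll(\log N)^{-2}.$$
By Lemma 2.6,
$$\rho(N)\le\sum_{j\ge0}|\rho(2^jN)-\rho(2^{j+1}N)|\ll\sum_{j\ge0}(\log N+j)^{-2}\ll\frac1{\log N}.\qquad\square$$

### 2.3. The sets $S_k$ have bounded size

A *cube of dimension $m$* is a set
$$\{n_0+\omega_1d_1+\dots+\omega_md_m:\ \omega\in\{0,1\}^m\}$$
with all $d_j\ne0$. The sums need not be distinct. For the use of cubes in the study of thin sets see Fournier and Pigno [FP].

**Lemma 2.10.** *There is $m=m(K)$ such that no $S_k$ contains a cube of dimension $m$.*

*Proof.* Suppose that $S_k$ contains the cube above. For integers $l\ge0$ put
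$$\Phi(l):=\frac1{m2^m}\sum_{j=1}^m\sum_\omega F_k(n_0+\omega_1d_1+\dots+\omega_md_m+ld_j).$$
Then $\Phi(0)\ge\tau^2$. Since $\|F_k\|_B\le1$,
$$|\Phi(l)-\Phi(0)|\le\sup_x\ \Big(\prod_{j=1}^m\Big|\cos\frac{d_jx}2\Big|\Big)\frac{2l}m\sum_{j=1}^m\Big|\sin\frac{d_jx}2\Big|.$$
With $y:=(\sum_j\sin^2(d_jx/2))^{1/2}$, the expression under the supremum is at most $2lm^{-1/2}ye^{-y^2/2}\le2lm^{-1/2}$.

Thus $\Phi(l)\ge\tau^2/2$ for $0\le l<N:=\lfloor\tau^2m^{1/2}/4\rfloor$. Average over these $l$ and recall that $F_k\le1_{\mathcal N}$. We find a progression of length $N$ in which $\mathcal N$ has density at least $\tau^2/2$. For large $m$ this contradicts Proposition 2.5. □

**Lemma 2.11.** *We have $\sup_k\#S_k\ll1$.*

*Proof.* Take $m$ from Lemma 2.10 and put $t:=2^m+1$. Choose an integer $R$ such that
$$y(1-y^{2mt})^R\le\tau/2,\qquad0\le y\le1.$$
Put $\ell_0:=2mtR+1$. These numbers depend only on $K$. Let $s$ be an integer sufficiently large in terms of $K$; the implied constants below do not depend on $s$.

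Suppose that $\#S_k>4\ell_0(4\ell_0+1)^s$. Choosing elements successively, we find $S\subset S_k$ with $\#S=s$ such that
$$\sum_{n\in S}a_nn=0,\quad a_n\in\mathbb Z,\quad|a_n|\le2\ell_0\qquad\Longrightarrow\qquad\text{all }a_n=0. \tag{2.10}$$
We shall produce a cube of dimension $m$ in some set $S_{k'}$.

Choose $|\zeta_n|=1$ with $\zeta_n\hat h_k(n)=|\hat h_k(n)|$, and put $\varphi:=s^{-1}\sum_{n\in S}\zeta_ne_{-n}$. Then $|\varphi|\le1$ and
$$\int\varphi h_k\ge\tau,\qquad\Big|\int\varphi\,(1-|\varphi|^{2mt})^Rh_k\Big|\le\tau/2.$$
By the binomial formula, $|\int\varphi|\varphi|^{2mtj}h_k|\ge\tau2^{-R-1}$ for some $1\le j\le R$. Put $\ell:=2mtj+1$. The last integral is the average, over $(n_1,\dots,n_\ell)\in S^\ell$, of unimodular multiples of
$$\hat h_k(n_1-n_2+\dots+n_\ell).$$
Hence the alternating sum lies in $\mathcal N$ for $\gg s^\ell$ tuples. Only $O(s^{\ell-1})$ tuples have a repeated entry. By (2.10), a tuple with distinct entries is determined up to order by its alternating sum. So the set $A$ of those alternating sums with distinct entries which lie in $\mathcal N$ satisfies $\#A\gg s^\ell$.

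The function $\sum_{n\in A}\varepsilon_ne_n$ is obtained by the substitution $x_n=nx$, $n\in S$, from a trigonometric polynomial of total degree $\ell$ in $s$ variables with the same coefficients. By Bernstein's inequality, the norm of the latter is at most twice its maximum modulus on a grid of $(7\ell)^s$ points. Thus (2.6) gives
$$\mathbb E\Big\|\sum_{n\in A}\varepsilon_ne_n\Big\|_\infty\ll(s\,\#A)^{1/2}.$$
By Lemma 2.2, there is $k'$ with $\#(S_{k'}\cap A)\gg\#A/s\gg s^{\ell-1}$. Therefore the alternating sum of a uniformly random tuple in $S^\ell$ belongs to $S_{k'}$ with probability $\gg1/s$.

Divide the $\ell$ positions into $m$ groups of sizes $t_1,\dots,t_m\ge t$, and write the alternating sum accordingly as $Y_1+\dots+Y_m$. Take copies $Y_j^0$, $Y_j^1$ of each $Y_j$, all independent. Applying the Cauchy–Schwarz inequality once in each of the $m$ variables, we get
$$\mathbb P\big(Y_1^{\omega_1}+\dots+Y_m^{\omega_m}\in S_{k'}\text{ for all }\omega\in\{0,1\}^m\big)\gg s^{-2^m}. \tag{2.11}$$
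If $Y_j^0=Y_j^1$, then by (2.10) no element of $S$ occurs exactly once among the $2t_j$ entries involved. These entries then take at most $t_j$ values, and so
$$\mathbb P(Y_j^0=Y_j^1)\ll s^{-t_j}\le s^{-2^m-1}.$$
Since $s$ is large, some outcome in the event (2.11) has $d_j:=Y_j^1-Y_j^0\ne0$ for all $j$. Then $S_{k'}$ contains a cube of dimension $m$, contrary to Lemma 2.10. □

Lemmas 2.2 and 2.11 show that
$$\sum_n|a_n|\ll\mathbb E\Big\|\sum_n\varepsilon_n|a_n|e_n\Big\|_\infty\le2\,\mathbb E\Big\|\sum_n\varepsilon_na_ne_n\Big\|_\infty$$
for all finitely supported $(a_n)_{n\in\mathcal N}$; the second inequality is the contraction principle. By Theorem B, $\mathcal N$ is a Sidon set with constant bounded in terms of $K$. Theorem 1 is proved.

## 3. An example for the Walsh system

We regard the Walsh functions as the characters of $\mathbb D:=\mathbb Z_2^{\mathbb N}$, and denote the Rademacher functions by $r_i$. Since $\mathbb D\times\mathbb D$ is isomorphic to $\mathbb D$, we may construct $\mathcal W$ on the product.

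### 3.1. An unconditional basis does not imply the Sidon property

Let $H_1,H_2,\dots$ be a list of the open subgroups of $\mathbb D$ in which each occurs infinitely often. Define
$$\mathcal W:=\{r_i(y)w(x):\ i\ge1,\ w\text{ a Walsh function equal to }1\text{ on }H_i\}.$$
The functions $r_i(y)1_B(x)$, where $B$ runs over the cosets of $H_i$, have the same linear span as $\mathcal W$. Maximizing first over $y$, we get
$$\Big\|\sum_{i,B}a_{i,B}\,r_i(y)1_B(x)\Big\|_\infty\asymp\sup_x\sum_{i,B}|a_{i,B}|1_B(x) \tag{3.1}$$
with absolute constants. Hence these functions form an unconditional basis of $C_{\mathcal W}$. The space contains $\ell_\infty^n$ isometrically for all $n$, so it is not isomorphic to $\ell_1$, and $\mathcal W$ is not a Sidon set.

### 3.2. The space $C_{\mathcal W}$ is universal

Let $\mathcal F$ be a family of finite subsets of $\mathbb N$ which contains all singletons and is closed under taking subsets. Let $X_{\mathcal F}$ be the completion of the finitely supported sequences in the norm
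$$\|a\|_{\mathcal F}:=\sup_{E\in\mathcal F}\sum_{i\in E}|a_i|.$$

**Proposition 3.1.** *Every $X_{\mathcal F}$ is isomorphic to a complemented subspace of $C_{\mathcal W}$.*

*Proof.* We construct cosets $B_i$ of open subgroups such that, for nonempty finite $E$,
$$\bigcap_{i\in E}B_i\ne\emptyset\iff E\in\mathcal F. \tag{3.2}$$
Index the coordinates of $\mathbb D$ by the finite words $v$ in $0$ and $1$, including the empty word. Let $B_i$ consist of the $x$ satisfying the following equations over $\mathbb Z_2$:

- $x(\emptyset)=1$;
- $x(v)=x(v0)+x(v1)$ for all words $v$ of length less than $i$;
- $x(v)=0$ for all words $v$ of length $i$ such that $v_i=0$ or $\{j:v_j=1\}\notin\mathcal F$.

If $E\in\mathcal F$, let $x$ equal $1$ exactly on the initial words of the sequence $1_E$. Then $x\in B_i$ for all $i\in E$. In particular each $B_i$ is nonempty. Being defined by finitely many affine equations, it is a coset of an open subgroup.

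Conversely, let $x\in\bigcap_{i\in E}B_i$ and $n:=\max E$. The first two conditions for $B_n$ give a word $v$ of length $n$ such that $x=1$ on $v$ and on all its initial words. By the third condition, $\{j:v_j=1\}$ belongs to $\mathcal F$ and contains $E$. This proves (3.2).

It follows that $\sup_x\sum_i|a_i|1_{B_i}(x)=\|a\|_{\mathcal F}$. Each open subgroup occurs infinitely often in our list. So, by (3.1), the unit vectors of $X_{\mathcal F}$ are equivalent to a subfamily of the unconditional basis of $C_{\mathcal W}$. Such a subfamily spans a complemented subspace. □

The next statement is known: a representation of Pełczyński's space in the form $X_{\mathcal F}$ is given in [BFJP]. We include a short proof.

**Proposition 3.2.** *Every Banach space $Y$ with an unconditional basis $\{y_j\}_{j=1}^\infty$ is isomorphic to a complemented subspace of some $X_{\mathcal F}$.*

*Proof.* After renorming and normalizing, we may assume that $\|y_j\|=1$ and that $\|\sum a_jy_j\|$ depends only on the $|a_j|$. Divide $\mathbb N$ into blocks $I_j$ with $\#I_j=2^{j+1}$. Let $\mathcal F$ consist of the finite sets $E$ such that
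$$\sum_j|a_j|\frac{\#(E\cap I_j)}{\#I_j}\le\Big\|\sum_ja_jy_j\Big\|$$
for all finitely supported $(a_j)$. For $z_j:=1_{I_j}/\#I_j$ we have
$$\frac12\Big\|\sum a_jy_j\Big\|\le\Big\|\sum a_jz_j\Big\|_{\mathcal F}\le\Big\|\sum a_jy_j\Big\|.$$
The upper estimate holds by definition. For the lower one, take a norming functional $y^*$ of $\sum a_jy_j$. Form $E$ by choosing $\lfloor|y^*(y_j)|\,\#I_j\rfloor$ points of $I_j$ whenever $a_j\ne0$. Then $E\in\mathcal F$, and the rounding loses at most $\sum_j2^{-j-1}|a_j|\le\frac12\|\sum a_jy_j\|$.

The family $\mathcal F$ is invariant under permutations within the blocks. Therefore averaging over each block is a projection of norm one onto the closed span of the $z_j$. □

### 3.3. The space $C_{\mathcal W}$ has a symmetric basis

Put $X:=C_{\mathcal W}$. By Propositions 3.1 and 3.2, $X$ contains a complemented copy of every space with an unconditional basis. The rest is the usual decomposition argument for the universal space.

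The space $\ell_2(X)$ has an unconditional basis. Hence $X\simeq\ell_2(X)\oplus V$ for some $V$, and so $X\simeq X\oplus X$. By a theorem of Lindenstrauss (see [LT, Section 3.b]), every space with an unconditional basis is isomorphic to a complemented subspace of a space with a symmetric basis. Let $Z$ be such a space for $X$. Then $Z\simeq Z\oplus Z$, and each of $X$, $Z$ is isomorphic to a complemented subspace of the other. Consequently,
$$X\simeq X\oplus Z\simeq Z.$$
Thus $C_{\mathcal W}$ has a symmetric basis, which after normalization is greedy by Theorem A. Theorem 2 is proved.
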